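# Accuracy of reduced-order dependence measures: a phase transition in pairwise Markov random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately the conditional mutual information of two variables, given all the others, can be computed from population entropies of at most $r$ variables at a time. The distribution is a discrete pairwise Markov random field whose width, the total interaction strength at a variable, is at most $\lambda$. For $\lambda<1$ a weighted higher-order version of the CIFE criterion has error exponentially small in $r$, uniformly in the number of variables, the graph and the alphabets. For $\lambda>1$ the best worst-case error lies between constant multiples of $r^{-8}$ and $r^{-1}$, among criteria whose Lipschitz constant is polynomial in the number of variables. The lower bound needs no complexity assumption. It comes from two Ising models which differ by one edge and whose entropies of order $r$ agree up to a superpolynomially small error.

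**Keywords:** conditional mutual information · interaction information · reduced-order dependence measure · Markov blanket · Ising model.

## 1 INTRODUCTION

Suppose we have to decide whether a predictor $X$ carries information about a target $Y$ once a large set of other predictors is known. The natural measure is Conditional Mutual Information (CMI), but its definition involves a table of exponential size. It is therefore replaced in practice by criteria such as CIFE [13] and JMI [22], which combine entropies of a few variables at a time (see [5]). Kubkowski, Łazęcka and Mielniczuk [12] found the asymptotic distributions of a family $J^{\beta,\gamma}$ of third-order criteria and built a conditional independence test on them. They left open the role of the weights and the use of higher-order terms. Behind both lies a basic question: how close to CMI can a criterion of a given order come?

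Without assumptions no fixed order suffices, as parity functions show. We consider the case most favourable to such criteria, in which the distribution has only pairwise interactions, of total strength at most $\lambda$ at each variable. Small conditioning sets are known to suffice for structure learning on graphs of bounded degree [3], [9] and, under correlation decay, on graphs with small local separators [1]. We make no assumption on the graph. Recovering parameters from sufficient statistics alone is computationally hard [4], [15]. On the other hand, Jayakumar et al. [11] recover Ising couplings efficiently, to accuracy $\varepsilon$, from marginal tables of order $O(\lambda+\log(1/\varepsilon))$ when the external fields are bounded. Their method uses the tables themselves, whereas an information-based criterion sees only their entropies.

We show that the accuracy of information-based criteria changes at $\lambda=1$. Below this value, suitable weights make the higher-order extension of CIFE converge exponentially fast. Above it no choice of weights gives convergence, uniformly in the number of variables. A nonlinear criterion still has error $O(1/r)$, and no criterion with a polynomial Lipschitz constant converges faster than polynomially. For $\lambda>1$, reducing tables to their entropies thus increases exponentially the order needed to detect a weak edge.

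The positive result extends Dobrushin's contraction argument [6], with the constant of [19], to mixed differences of all orders. Related smoothness and analyticity results for Gibbs measures are in [7], [8]. The weights come from analytic continuation as in [2]. The negative result hides a sign along a long cycle, a phenomenon known for principal minors [21]. It also uses the masking idea of [10] and phase gadgets in the spirit of [20]. Embeddings into near-critical Ising models were used for a different problem in [18].

## 2 PRELIMINARIES

### 2.1 Interaction Information and Reduced-Order Criteria

Let $\sigma=(\sigma_1,\ldots,\sigma_p)$ be a vector of variables with finite alphabets. Two of them are called $X$ and $Y$. The others form the vector $Z$, with subvectors $Z_T$. We write $H$ for entropy, with natural logarithms, and $I(X,Y|Z_T)=H(Y|Z_T)-H(Y|X,Z_T)$. Interaction information is

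$$II(X,Y,Z_T)=\sum_{U\subseteq T}(-1)^{|T\setminus U|}I(X,Y|Z_U).$$

By Möbius inversion, $I(X,Y|Z_S)=\sum_{T\subseteq S}II(X,Y,Z_T)$. Truncating this sum and inserting weights $c=(c_0,\ldots,c_{r-2})$ gives

$$J^{c}(X,Y|Z_S)=\sum_{j=0}^{r-2}c_j\sum_{T\subseteq S,\ |T|=j}II(X,Y,Z_T). \tag{1}$$

For $r=3$ and $c=(1,\beta)$ this is the measure $J^{\beta,\beta}$ of [5], [12]. CIFE has $\beta=1$ and JMI has $\beta=1/|S|$.

More generally, a *criterion of order $r$* is a sequence of functions $F_p$ of the entropies of all sets of at most $r$ variables. We require $F_p$ to be Lipschitz in the maximum norm, with a constant growing at most polynomially in $p$. Thus its arguments are needed only to inverse polynomial precision. There is no restriction on computing time.

### 2.2 Pairwise Models

A *pairwise model* is a distribution

$$P(\sigma)\propto\prod_i\pi_i^0(\sigma_i)\exp\Big\{\sum_{i<j}\phi_{ij}(\sigma_i,\sigma_j)\Big\},$$

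where the $\pi_i^0$ are positive probability mass functions. Put $\phi_{ji}(t,s)=\phi_{ij}(s,t)$ and $\lambda_{ij}=\|\phi_{ij}\|_\infty$. The *width* of the model is $\max_i\sum_{j\ne i}\lambda_{ij}$. In an *Ising model* the variables, called spins, take values $\pm1$, with $\phi_{ij}=J_{ij}\sigma_i\sigma_j$ and $\pi_i^0\propto e^{h_i\sigma_i}$.

In an Ising model the law of $(X,Y)$ given $Z$ is proportional to $e^{ax+by+Jxy}$, where $J=J_{XY}$ and $a,b$ depend on $Z$. Its covariance is $8\sinh(2J)/N^2$, where the normalizing constant satisfies $N\le4e^{|a|+|b|+|J|}$. The absolute value of this covariance is the $\ell_1$ distance from the product of the marginals. Hence Pinsker's inequality gives

$$I(X,Y|Z)\ge\tfrac12J^2e^{-4M}\quad\text{if } |a|+|b|+|J|\le M\text{ for all values of }Z. \tag{2}$$

If $J=0$ then $I(X,Y|Z)=0$.

## 3 ACCURACY OF A GENERAL REDUCED-ORDER CRITERION

Define

$$\mathcal E_r(\lambda)=\inf_F\sup_P|F_p-I(X,Y|Z)|,$$

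where $F$ ranges over criteria of order $r$ and $P$ over all pairwise models of width at most $\lambda$, with any number of variables.

**Theorem 1.** *Let $r\ge3$.*

*(i) If $0<\lambda<1$, then $\mathcal E_r(\lambda)\le C\rho^r$, where $C$ and $\rho<1$ depend only on $\lambda$.*

*(ii) If $\lambda>1$, then $c_\lambda r^{-8}\le\mathcal E_r(\lambda)\le2\lambda^2/(r-2)$ for some $c_\lambda>0$. The lower bound holds already for Ising models.*

The upper bounds follow from Theorems 2 and 3. The lower bound is proved in Section 4.

**Theorem 2.** *For $0<\lambda<1$ there is $w=w(\lambda)>0$ such that the following holds for every pairwise model of width at most $\lambda$ and every conditioning set $S$.*

*(i) For all $j\ge0$,*

$$\sum_{T\subseteq S,\ |T|=j}|II(X,Y,Z_T)|\le w^{-j-1}.$$

*If $\lambda\le10^{-3}$, one may take $w=1/(1000\lambda)$.*

*(ii) Put $\varrho=1-e^{-1-3/w}$, $\rho=(1-e^{-3/w})/\varrho<1$ and $\psi(\zeta)=-\frac w3\log(1-\varrho\zeta)$. Let $c_j$ be the value at $\rho$ of the Taylor polynomial of degree $r-2$ of $\psi^j$ about $0$. Then*

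$$|J^c(X,Y|Z_S)-I(X,Y|Z_S)|\le\frac{\rho^{r-1}}{w(1-\rho)}.$$

*Proof.* Choose $u,w>0$ such that

$$110e^{4\lambda}\lambda u\le\tfrac12,\qquad w+(1+w)(\lambda u+605\lambda^2u^2)\le u. \tag{3}$$

As $\lambda<1$, it suffices to take $u$ small and then $w$ small. For $\lambda\le10^{-3}$ the values $w=1/(1000\lambda)$ and $u=2w$ also satisfy (3).

*Step 1: a seminorm.* Consider functions of $x=(\sigma,\xi)$, where $\xi_i\in\{0,1\}$ for $i\ne Y$, and set $\xi_Y=0$. For two points $x,x'$, let $x^U$ take the coordinates in $U$ from $x'$ and the others from $x$. Define

$$\Delta_Tf(x,x')=\sum_{U\subseteq T}(-1)^{|T\setminus U|}f(x^U),\qquad \operatorname{osc}_Tf=\max_{x,x'}|\Delta_Tf(x,x')|.$$

Induction on $|T|$ gives the product rule

$$\Delta_T(fg)(x,x')=\sum_{U\subseteq T}\Delta_Uf(x,x')\,\Delta_{T\setminus U}g(x^U,x'). \tag{4}$$

Give each coordinate $\sigma_i$ weight $u$ and each $\xi_i$ weight $w$. Let $\operatorname{wt}(T)$ be the product of the weights in $T$, and put

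$$[f]=\sum_{T\ne\emptyset}\operatorname{wt}(T)\operatorname{osc}_Tf.$$

*Step 2: conditional laws.* Let $\pi_i(\cdot|\sigma)$ be the law of $\sigma_i$ given the other variables, and let $U$ be a set of $k$ of those variables. For $j\in U$ put $\chi_j=\phi_{ij}(\cdot,\sigma_j')-\phi_{ij}(\cdot,\sigma_j)$, so that $\|\chi_j\|_\infty\le2\lambda_{ij}$. Let $\pi^t\propto\pi_i\exp(\sum_jt_j\chi_j)$ be normalized. Then

$$\Delta_U\pi_i=\int_{[0,1]^U}\partial_U\pi^t\,dt,$$

where $\partial_U$ is the mixed derivative in the $t_j$, $j\in U$. We may assume that all $\lambda_{ij}$, $j\in U$, are positive.

A complex change of each $t_j$ by at most $1/(4k\lambda_{ij})$ changes the exponent by at most $1/2$. It therefore multiplies $\pi^t(s)$ by a factor of modulus at most $e^{1/2}/(2-e^{1/2})<5$. By Cauchy's estimate and $(4k)^k\le11^kk!$,

$$|\partial_U\pi^t(s)|\le5\cdot11^k\,k!\,\pi^t(s)\prod_{j\in U}\lambda_{ij}. \tag{5}$$

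For $k=1$ we also have $\frac12\|\partial_j\pi^t\|_1=\frac12E_{\pi^t}|\chi_j-E_{\pi^t}\chi_j|\le\lambda_{ij}$. Since $\sum_{|U|=k}\prod_{j\in U}\lambda_{ij}\le\lambda^k/k!$, it follows that

$$\sum_{U\ne\emptyset}u^{|U|}\max\tfrac12\|\Delta_U\pi_i\|_1\le\lambda u+\tfrac52\sum_{k\ge2}(11\lambda u)^k\le\lambda u+605\lambda^2u^2.$$

Fix a configuration $\sigma^*$. Let $\tilde\pi_i=\xi_i\delta_{\sigma_i^*}+(1-\xi_i)\pi_i$ and $d_U=\max\frac12\|\Delta_U\tilde\pi_i\|_1$, where $U$ may now contain $\xi_i$. The last bound and (3) give

$$\sum_{U\ne\emptyset}\operatorname{wt}(U)\,d_U\le u. \tag{6}$$

*Step 3: contraction.* Let $E_if$ be the average of $f$ over $\sigma_i\sim\tilde\pi_i$. It does not depend on $\sigma_i$. For nonempty $U$ the signed measure $\Delta_U\tilde\pi_i$ has total mass zero. So (4) gives, for $T$ not containing $\sigma_i$,

$$\operatorname{osc}_T(E_if)\le\operatorname{osc}_Tf+\sum_{\emptyset\ne U\subseteq T}d_U\operatorname{osc}_{(T\setminus U)\cup\{\sigma_i\}}f.$$

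Multiply by $\operatorname{wt}(T)$ and sum over nonempty $T$. By (6), the second terms contribute at most the part of $[f]$ coming from sets which contain $\sigma_i$. Hence $[E_if]\le[f]$.

Start from $f=\pi_Y(\sigma_Y^*|\sigma)/\pi_Y^0(\sigma_Y^*)$. It has values in $[e^{-2\lambda},e^{2\lambda}]$, and (5) gives $[f]\le110e^{2\lambda}\lambda u$. Apply $E_1,\ldots,E_p$ cyclically. For fixed $\xi$ this is a Gibbs sampler in which the variables of $B=\{i:\xi_i=1\}$ are held at $\sigma^*$. The iterates therefore converge to

$$g(\xi)=P(\sigma_Y^*|\sigma_B^*)/\pi_Y^0(\sigma_Y^*).$$

Thus $g\ge e^{-2\lambda}$ and, by (3), $e^{2\lambda}[g]\le1/2$.

*Step 4: entropies.* Write $\Delta_T\log g$ as the integral of the mixed derivative of $\log\tilde g$, where $\tilde g$ is the multilinear extension of $g$. By the chain rule, a partition of $T$ into blocks $U_1,\ldots,U_k$ contributes at most $(k-1)!\,e^{2\lambda k}\prod_l\operatorname{osc}_{U_l}g$ in absolute value. Summing over $T$,

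$$[\log g]\le\sum_{k\ge1}(e^{2\lambda}[g])^k/k\le1.$$

The average of $\log g$ over $\sigma^*\sim P$ is a constant minus $H(Y|\sigma_B)$. Hence this conditional entropy, as a function of $\xi$, has seminorm at most 1. Keep only the terms containing $\xi_X$. For the set function $G(B)=I(X,Y|Z_B)$, $B\subseteq S$, we obtain

$$\sum_{T\subseteq S}w^{|T|}\operatorname{osc}_TG\le1/w. \tag{7}$$

This proves (i).

*Step 5: continuation.* The polynomial $\Phi(t)=\sum_{T\subseteq S}t^{|T|}II(X,Y,Z_T)$ is the multilinear extension of $G$ at $(t,\ldots,t)$, and $\Phi(1)=I(X,Y|Z_S)$. Expanding about a point of $[0,1]$ and using (7), we see that $|\Phi|\le1/w$ at all complex points within distance $w$ of $[0,1]$.

For $|\zeta|\le1$ we have $-w/3\le\operatorname{Re}\psi(\zeta)\le1+w/3$ and $|\operatorname{Im}\psi(\zeta)|\le\pi w/6$. So $\Phi\circ\psi$ is bounded by $1/w$ on the unit disc, and so are its Taylor coefficients. Since $\psi(0)=0$, its Taylor polynomial of degree $r-2$ equals $J^c$ at $\rho$. Since $\psi(\rho)=1$, summing the remaining coefficients proves (ii). $\square$

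The next criterion works at every width. Its analysis is Maurey's sampling argument [17].

**Theorem 3.** *For $r\ge3$ let*

$$M_r=\min_TH(X,Y|Z_T)-\min_TH(X|Y,Z_T)-\min_TH(Y|X,Z_T),$$

*with minima over $|T|\le r-2$. In every pairwise model of width at most $\lambda$,*

$$|M_r-I(X,Y|Z)|\le2\lambda^2/(r-2).$$

*Proof.* With $Z$ in place of each $Z_T$, the expression equals $I(X,Y|Z)$. Let $V$ be $X$, $Y$ or the pair $(X,Y)$. The law $\pi$ of $V$ given all other variables depends on $Z$ through an exponent $\sum_j\chi_j(v,z_j)$. Here $\Lambda=\sum_j\|\chi_j\|_\infty$ is at most $\lambda$, or $2\lambda$ for the pair.

Draw $k=r-2$ indices independently, with probabilities $\|\chi_j\|_\infty/\Lambda$, and replace the exponent by the sample mean of $\Lambda\chi_j/\|\chi_j\|_\infty$. The error $\varepsilon(v,z)$ has mean zero, and $Ee^{\varepsilon}\le e^{\Lambda^2/2k}$ by Hoeffding's lemma. The Kullback–Leibler divergence of $\pi$ from the modified law is $\log E_\pi e^{\varepsilon}-E_\pi\varepsilon$. By Jensen's inequality its mean is at most $\Lambda^2/2k$.

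The modified law uses at most $k$ coordinates of $Z$. Hence each minimum exceeds the corresponding full conditional entropy by an amount in $[0,\Lambda^2/2k]$, and the claim follows. $\square$

### 3.1 Special Case: Extensions of CIFE and JMI

For the family (1), the constant 1 in Theorem 2 cannot be increased.

**Proposition 1.** *Let $\lambda>1$ and fix $r$. For any weights in (1), possibly depending on $p$, and all large $p$, some Ising model on $p$ spins of width at most $\lambda$ has $|J^c(X,Y|Z)-I(X,Y|Z)|\ge0.01$.*

*Proof.* Suppose this fails along a sequence of $p$. Write $J^c=\sum_j\tilde c_j\overline{II}_j$, where $\overline{II}_j$ is the mean of $II(X,Y,Z_T)$ over $|T|=j$.

Take $W=\lfloor\alpha p\rfloor$ spins, including $X$ and $Y$, and give each pair of them coupling $\beta_0/W$, where $1<\beta_0<\lambda$. Leave the other spins independent. Finite marginals of this Curie–Weiss block converge to an equal mixture of two product laws with means $\pm m$, where $m=\tanh(\beta_0m)>0$ (see the proof of Lemma 4). Interaction informations containing an independent spin vanish. Thus $\overline{II}_j\to\alpha^j\iota_j(m)$, where $\iota_j$ is analytic on $(0,1)$ and tends to $(-1)^j\log2$ at 1.

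Choose $\beta_0$ so that no $\iota_j(m)$ vanishes. Since $J^c$ stays bounded for $r-1$ distinct values of $\alpha$, inverting a Vandermonde matrix shows that the $\tilde c_j$ are bounded.

Now compare the chain $X-Z_1-Y$ with couplings $1/2$ and the single edge $X-Y$ with the same correlation $\tanh^2(1/2)$. In both, all other spins are independent. The two values of $J^c$ differ by $O(1/p)$. The two values of CMI differ by at least $\frac12\tanh^4(1/2)>0.022$, a contradiction. $\square$

## 4 TWO MODELS WHICH LOW-ORDER ENTROPIES DO NOT SEPARATE

A *sign change* multiplies some fixed coordinates of a vector by $-1$. It preserves entropy. Distances between laws are in total variation.

**Theorem 4.** *For each $\lambda>1$ there is $c_\lambda>0$ with the following property. For every $r\ge2$ there are $\theta\ge c_\lambda r^{-4}$, $\kappa>0$ and, for infinitely many $p$, two Ising models $P_-$, $P_+$ on $p$ spins, of width at most $\lambda$ and with $|h_i|\le1$, such that:*

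*(i) Their parameters coincide, except that $J_{XY}=0$ in $P_-$ and $J_{XY}=2\theta$ in $P_+$. Moreover, $I(X,Y|Z)\ge2e^{-5}\theta^2$ under $P_+$.*

*(ii) The law of any $r$ spins under $P_+$ is within $\exp(-p^\kappa)$ of a sign change of their law under $P_-$.*

By (ii), the entropies of order $r$ in the two models differ by less than any inverse power of $p$. The values of any criterion of order $r$ therefore differ by $o(1)$. Together with (i), this gives the lower bound in Theorem 1(ii).

We will construct an intermediate model $P$ with $J_{XY}=\theta$. It has $p=n^{O(1)}$ spins, where $n\to\infty$, and the following symmetry.

**(S)** For every set $A$ of at most $r$ spins other than $X,Y$, some sign change which reverses $X$ and keeps $Y$ moves the law of $(X,Y,\sigma_A)$ by $O(e^{-cn})$.

We may assume $\lambda\le2$. Put

$$\beta_0=\frac{1+\lambda}2,\qquad\tau=\frac{\lambda-1}4,\qquad\eta=\frac{\tau m_0^2}4,$$

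where $m_0>0$ solves $m_0=\tanh(\beta_0m_0)$. In (S), and from Section 4.2 on, unspecified constants may depend on $\lambda$ and $r$, but not on $n$.

### 4.1 A Gaussian Chain

We first need a bounded substitute for the normal law.

**Lemma 1.** *There is an absolute constant $C_0\ge1$ with the following property. Let $t_1,\ldots,t_4\in[-1,1]$ and $K=C_0\sqrt r$. Some finitely supported positive measure on $[-K,K]$ gives the same integrals as the standard normal law $\nu$ to all functions $u^ke^{t_iu}$, $0\le k\le r$.*

*Proof.* Let $\mathcal V$ be the span of these functions and $d=4(r+1)$. As $\mathcal V$ contains a positive function, evaluations at points of $[-K,K]$ generate a closed convex cone in its dual. By separation, it suffices to show that $\int f\,d\nu\ge0$ whenever $f\in\mathcal V$ is nonnegative on $[-K,K]$.

We use the Turán–Nazarov inequality [16]. If $f$ is a linear combination of $d$ exponentials $e^{s_ju}$, and $E$ is a subset of positive measure of an interval $I$, then

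$$\sup_I|f|\le e^{|I|\max_j|\operatorname{Re}s_j|}\,(C|I|/|E|)^{d-1}\sup_E|f|,$$

with $C$ absolute. By passing to a limit it applies to $f\in\mathcal V$.

Let $L$ be the integral of $|f|$ with respect to $\nu$ over $[-\sqrt d,\sqrt d]$. By Markov's inequality, $|f|\le2e^{d/2}L$ on a subset of this interval of measure at least $\sqrt d$. Hence

$$|f(u)|\le e^{2|u|}(C'|u|/\sqrt d)^dL\qquad\text{for }|u|\ge\sqrt d.$$

For large $C_0$, the right side is at most $e^{u^2/4}L$ when $|u|>K$, and then $\int_{|u|>K}|f|\,d\nu\le L$. This proves the claim. $\square$

Put

$$\ell=r+1,\qquad\delta=\frac{\eta}{16K\ell},\qquad\theta=\frac{\delta^2}{\ell+1}.$$

Then $c_\lambda r^{-4}\le\theta\le1/8$. For $U=(U_0,\ldots,U_\ell)$ with arithmetic mean $\bar U$, let $\Theta_j=U_{j-1}-U_j$ and

$$a=\delta(U_0-\bar U)=\delta\sum_{j=1}^\ell\Big(1-\frac j{\ell+1}\Big)\Theta_j,\qquad b=\delta(U_\ell-\bar U)=-\delta\sum_{j=1}^\ell\frac j{\ell+1}\Theta_j. \tag{8}$$

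Consider the law of $(X,Y,U)$ proportional to

$$e^{\theta xy+xa+yb}\prod_i\nu(dU_i),\qquad x,y=\pm1. \tag{9}$$

Under the product measure, $\operatorname{Cov}(a,b)=-\theta$. So under (9), $X$ and $Y$ are independent fair signs. Given $(x,y)$, the $U_i$ are independent normal variables with means $(\delta x,0,\ldots,0,\delta y)$, up to a common shift which does not affect $\Theta$.

It follows that for each $l\in\{1,\ldots,\ell\}$ the vector $(X,\Theta_{<l})$ is symmetric and independent of $(Y,\Theta_{>l})$. Consequently

$$Ef(X,Y,\Theta_{<l},\Theta_{>l})=Ef(-X,Y,-\Theta_{<l},\Theta_{>l}). \tag{10}$$

Now replace each factor $\nu(dU_i)$ in (9) by the measure from Lemma 1, taking as $t_1,\ldots,t_4$ the four values of the coefficient of $U_i$ in $xa+yb$. Denote the new product measure by $\nu'$. Now $|\Theta_j|\le2K$, and (10) still holds whenever $f$ is a polynomial of degree at most $r$ in $\Theta$.

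### 4.2 Passing to Binary Variables

The *main spins* are $X$, $Y$ and $Z_{ji}$, for $j\le\ell$ and $i\le n$. Each main spin owns $2r+1$ additional signs, its *masks*, of strength $\eta/(2r+1)$. Each $Z_{ji}$ also owns a *signal* $v_{ji}$ of strength $\eta$.

Masks and signals are called *controls*. We list them as $v_k$, with strengths $\eta_k$ and owners $\sigma_{(k)}$. A main spin together with its controls is a *group*.

Let $\hat a(z)$ and $\hat b(z)$ be obtained from (8) by substituting $\frac{4K}{\eta n}\sum_iz_{ji}$ for $\Theta_j$. The absolute values of the coefficients of each sum to at most $1/4$. For a positive function $\omega$, define a law of the main spins and controls by

$$R(\sigma,v)\propto\omega(v)\,e^{\theta xy+x\hat a(z)+y\hat b(z)}\prod_k(1+\eta_kv_k\sigma_{(k)}). \tag{11}$$

**Lemma 2.** *For large $n$ there is a positive integer-valued $\omega$, computed by a Boolean circuit of size $n^{O(1)}$, with the following property. Take the groups of $X$ and $Y$ and at most $r$ other groups. Observe their main spins and at most $r$ of their controls. Then reversing some of these groups, including that of $X$ but not that of $Y$, moves the observed law under $R$ by $O(e^{-cn})$.*

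*Proof.* We start from the law

$$Q\propto\nu'(U)\,e^{\theta xy+xa+yb}\prod_{j,i}\Big(1+\frac{v_{ji}\Theta_j}{4K}\Big)\prod_k(1+\eta_kv_k\sigma_{(k)}).$$

Under $Q$, the vector $(X,Y,U)$ has the modified law (9). The signals are then drawn independently with means $\Theta_j/4K$, the $Z_{ji}$ with means $\eta v_{ji}$, and the masks with means $\eta_k\sigma_{(k)}$.

Given $(X,Y,U)$, the groups are independent. The law of the group of $Z_{ji}$ is affine in $\Theta_j$, and reversing this group amounts to reversing $\Theta_j$. Some index $l\le r+1$ is not the first index of any chosen $Z_{ji}$. By (10), reversing the groups of $X$ and of the $Z_{ji}$ with $j<l$ preserves the observed law under $Q$ exactly.

It remains to replace $a,b$ by $\hat a,\hat b$. For a main spin $s$, let $D_s$ be the multilinear extension of the majority function of $2r+1$ signs, evaluated at the masks of $s$ divided by their strength. The $D_s$ are bounded by a constant. Averaging over any $r+1$ masks replaces the corresponding arguments by $s$, which fixes the majority. So $D_s$ has conditional mean $s$ even when $r$ masks are known.

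Let

$$G_U(\sigma)=\exp\{x(a-\hat a(z))+y(b-\hat b(z))\},$$

and let $\tilde G_U$ be its multilinear extension in the main spins. By conditional independence of the masks,

$$E_Q\big[\tilde G_U(D)\,\big|\,U,\text{ main spins, signals, any }r\text{ masks}\big]=G_U(\sigma).$$

Thus the signed measure $Q\cdot\tilde G_U(D)/G_U(\sigma)$ has the same observed marginals as $Q$.

We check that this measure is nearly positive. The multilinear extension of $e^{-\varepsilon z}$ is $\cosh\varepsilon-z\sinh\varepsilon$, which equals $e^{-\varepsilon z+O(\varepsilon^2)}$ for bounded $z$ and small $\varepsilon$. The coefficients of $\hat a,\hat b$ are $O(1/n)$, so

$$\tilde G_U(D)=\sum_{x',y'=\pm1}\frac{(1+x'D_X)(1+y'D_Y)}4\,e^{x'(a-\hat a(D))+y'(b-\hat b(D))+O(1/n)}.$$

This expression is bounded, and its four coefficients sum to 1. Given $(X,Y,U)$, the variables $D_{Z_{ji}}$ are independent with means $\eta\Theta_j/4K$. By Hoeffding's inequality, $\hat a(D)$ and $\hat b(D)$ are close enough to $a$ and $b$ to give $\tilde G_U(D)\ge1/2$, except with probability $O(e^{-cn})$.

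As $G_U$ is bounded away from zero, replacing $\tilde G_U(D)$ by its maximum with $1/2$ changes the measure by $O(e^{-cn})$. After summing out $U$ and normalizing we obtain (11), with

$$\omega(v)=\sum_U\nu'(U)\max\{\tilde G_U(D),\tfrac12\}\prod_{j,i}\Big(1+\frac{v_{ji}\Theta_j}{4K}\Big).$$

These weights lie between $2^{-O(n)}$ and $2^{O(n)}$. Rescale them and round to $O(n)$-bit integers, with relative error at most $2^{-n}$.

Finally, $\omega$ depends only on the masks of $X$ and $Y$ and, for each $j$, on how many of the $n$ groups show each pattern of controls. There are $n^{O(1)}$ possibilities. Counting followed by a table lookup gives a circuit of polynomial size. $\square$

### 4.3 Expressing the Weight by Local Equations

The factor $\omega$ in (11) is not pairwise. We express it by equations which do not destroy the symmetry. A *clause* is an equation

$$s_1+s_2+s_3=s_4+2s_5$$

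in signs, some of which may be constants. It says that $s_4$ is the product and $s_5$ the majority of $s_1,s_2,s_3$.

**Lemma 3.** *There is a system of $n^{O(1)}$ clauses, with the controls among its variables, in which the number of solutions extending $v$ is proportional to $\omega(v)$. Any set of at most $r$ clauses can be divided into a class $\mathcal C_0$ and nonempty classes $\mathcal C_k$, indexed by some of the controls, so that:*

*(a) Different classes have no common variable. A chosen clause containing $v_k$ belongs to $\mathcal C_k$. Only clauses of $\mathcal C_0$ contain constants.*

*(b) In a uniform solution extending $v$, the classes are independent. The law of the variables of $\mathcal C_0$ does not depend on $v$. The law of the variables of $\mathcal C_k$ depends only on $v_k$, and reversing $v_k$ reverses all of them in law.*

*Proof.* We first define a *link* between two sign vectors $s^0$ and $s^{r+1}$ of the same length $h\ge3$. It has $r+1$ steps. Step $l$ consists of clauses expressing

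$$s_i^l=s_i^{l-1}g_i^lg_{i+1}^l,\qquad i\in\mathbb Z_h.$$

The intermediate vectors, the $g_i^l$ and the majority entries are new variables.

Fix a step $l$, and choose the $g$'s of all other steps freely. This determines the layers before step $l$ from $s^0$ and those after it from $s^{r+1}$. Step $l$ then has two solutions if $\prod_is_i^0=\prod_is_i^{r+1}$, and none otherwise. So a link enforces equality of the two products, with a constant number of solutions.

In a uniform solution the $g$'s outside step $l$ are independent fair signs. The variables of clause $i$ of an earlier step are odd functions of $s_i^0$ and the earlier $g$'s. Those of clause $i$ of a later step are functions of $s_i^{r+1}$ and the later $g$'s.

Now take a circuit of NAND gates with inputs $v$ and $t$ which accepts exactly when $1\le t\le\omega(v)$. Encode a bit $e$ by $(-1)^e$. Represent each wire by $2r+1$ signs, its *shares*, whose product is the value of the wire. For each control, link $(v_k,\ldots,v_k)$ to the shares of its input wire.

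Each gate imposes a quadratic equation over $\mathbb F_2$, and acceptance imposes a linear one. Expanded in shares, such an equation says that a product of certain terms is 1. Each term is a constant, a share or the conjunction of two shares. A conjunction is the entry $s_5$ of a clause whose first three entries are the two shares and $+1$, and whose last two entries are new variables. Link the list of terms to the constant vector $(1,\ldots,1)$.

Every accepted input extends to the same number of solutions, which proves the first assertion.

Given at most $r$ clauses, choose in each link a step containing none of them. Let $\mathcal C_k$ consist of the given clauses which precede this step in the link of $v_k$. Put all other given clauses in $\mathcal C_0$. Then (a) holds.

The variables of $\mathcal C_k$ are odd functions of $v_k$ and of fair signs used by no other class. The variables of $\mathcal C_0$ are functions of other fair signs and of at most $2r$ shares. Any $2r$ shares are independent and fair, whatever the values of the wires. This gives (b). $\square$

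### 4.4 Storing a Sign at Width Close to One

**Lemma 4.** *For all large $q$ there is an Ising model $\mu$ without external fields, on at most $q^7$ spins and of width at most $\lambda$, with the following properties. It has $q$ spins called ports, each with total coupling at most $\beta_0$. Each port $t$ lies in a set of spins $N_t$, and these sets are disjoint. There are a number $m\ge m_0/2$ and a law $\mu^+$, with reversal $\mu^-$, such that:*

*(a) $\mu$ is within $e^{-cq}$ of $\frac12(\mu^++\mu^-)$.*

*(b) Under $\mu^+$, the mean of a port $t$ given all spins outside $N_t$ is always within $e^{-cq}$ of $m$.*

*Proof.* Take a row of $3q^2$ blocks of $W=q^4$ spins, with coupling $\beta_0/W$ between any two spins of a block. Join consecutive blocks by $q$ factors $1+\tau\sigma\sigma'$, using no spin twice. The width is at most $\beta_0+\operatorname{artanh}\tau\le\lambda$. Choose $q$ disjoint runs of $2q+1$ blocks as the sets $N_t$, and let $t$ be an unused spin of the middle block.

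By the Gaussian integral formula, an isolated block is a mixture of product laws with mean $u=\tanh g$, where $g$ has density proportional to

$$\exp\{-W(g^2/2\beta_0-\log\cosh g)\}.$$

The function in parentheses grows quadratically and has exactly two minima $\pm\beta_0m_0$, both nondegenerate. So the law $\pi$ of $u$ is symmetric, and

$$\pi\big(\big||u|-m_0\big|>1/q\big)\le e^{-cq^2}.$$

In the joined model the block means have law proportional to $\prod_i\pi(du_i)\prod_i(1+\tau u_iu_{i+1})^q$. Given these means, unused spins and joined pairs are independent.

The conditional density of one $u_i$ with respect to $\pi$ is at most $9^q$. Hence all $|u_i|$ are within $1/q$ of $m_0$, except with probability $e^{-cq^2}$. Suppose this holds and $u_iu_{i+1}<0$. Reversing all $u_j$ with $j>i$ multiplies the density by at least $(1+\tau m_0^2/4)^q$. So all $u_i$ have the same sign, except with probability $e^{-cq}$. Let $\mu^+$ be the law of the spins given that all $u_i$ are within $1/q$ of $m_0$. This proves (a).

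On this event the kernel $(1+\tau uu')^q$ varies by a factor of at most $e$. Let $i$ be the block of a port. With one of $u_{i-q},u_{i+q}$ fixed, the means form a Markov chain started from the other. At each step, its transition laws from different states have ratios at most $e^2$.

By Doeblin's coupling, $E(u_i|u_{i-q},u_{i+q})$ varies by at most $e^{-cq}$. It is the same function for every port, and we let $m$ be one of its values. The spins outside $N_t$ are generated from the $u_j$ with $|j-i|\ge q$, so (b) follows. $\square$

Applying (b) to one port after another gives the following consequence. Let $O$ be a set of ports, and discard the other spins in $\bigcup_{t\in O}N_t$. Then under $\mu^s$ the ports in $O$ can be replaced by signs with mean $ms$, independent of each other and of the remaining spins, at a cost of at most $qe^{-cq}$.

### 4.5 Proof of Theorem 4

*Construction.* Let $N=n^{O(1)}$, $N\ge n$, be the total number of clauses and variables in Lemma 3. Put $L=C_1N$ and $q=C_2N^2$, choosing first $C_1$ and then $C_2$ to be large integers.

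For each variable of the system take an independent copy of $\mu$, called its *box*. Add the main spins, with weight $e^{\theta xy+x\hat a(z)+y\hat b(z)}$. Multiply by the following factors, using new ports for each.

- For each clause, expand $(s_1+s_2+s_3-s_4-2s_5)^2$. For a quadratic monomial $\alpha ss'$, insert $L|\alpha|$ factors $1-\operatorname{sgn}(\alpha)\eta m^{-2}tt'$, with $t,t'$ ports in the boxes of $s,s'$. For a linear monomial $\alpha s$, insert $L|\alpha|$ factors $1-\operatorname{sgn}(\alpha)\eta m^{-1}t$.
- For each control, insert $1+\eta_km^{-1}t\sigma_{(k)}$, with $t$ a port in the box of $v_k$.

The result is an Ising model $P$ on $p=n^{O(1)}$ spins. All inserted coefficients are at most $\tau$ in absolute value. So every spin of a box has total coupling at most $\lambda$, and $|h_i|\le1$.

Since $\eta/m\le\tau/2\le1/8$, the couplings of $X$ other than $J_{XY}$ sum in absolute value to at most $1/2$, and likewise for $Y$. Those of $Z_{ji}$ sum to at most 1. The width is thus at most $\lambda$, and remains so if $J_{XY}$ is raised to $2\theta$.

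*Reduction to the clause system.* Fix $A$ as in (S). Call an inserted factor *exposed* if $N_t$ meets $A$ for one of its ports $t$.

By Lemma 4(a), replace each box by a fair sign $s$, identified with its variable, followed by a draw from $\mu^s$. Then replace the ports of unexposed factors by independent signs with means $ms$. There are $O(LN)$ inserted factors, each with values in $[1/2,3/2]$. Multiplying by them and normalizing increases distances by a factor of at most $e^{O(LN)}$. By the choice of $q$, the total error is $O(e^{-n})$.

Summing out the replaced ports turns the unexposed factors into $1\mp\eta ss'$, $1\mp\eta s$ and $1+\eta_kv_k\sigma_{(k)}$. There are at most $r$ exposed factors, and by Lemma 4(b) their product averages to the corresponding expression up to $O(e^{-cq})$. So the law of the main spins and the signs $s$ is within $O(e^{-n})$ of the law proportional to

$$\exp\Big\{-L\operatorname{artanh}(\eta)\sum_{\text{clauses}}(s_1+s_2+s_3-s_4-2s_5)^2\Big\}\,e^{\theta xy+x\hat a+y\hat b}\prod_k(1+\eta_kv_k\sigma_{(k)}).$$

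Under this law some clause fails with probability at most $6^Ne^{-\eta L}\le e^{-n}$. Therefore, up to $O(e^{-n})$, the vector $(X,Y,\sigma_A)$ is generated in three stages.

1. Draw the main spins and the controls from $R$.
2. Draw a uniform solution of the clauses extending these controls.
3. Draw the boxes from the product of the laws $\mu^s$, reweighted by the exposed factors.

*Verification of (S).* Assign a clause to each spin of $A$ lying in a box. If the spin exposes a factor belonging to a clause, take that clause. Otherwise take any clause containing the variable of its box. Divide these clauses into classes by Lemma 3.

Apply Lemma 2 to the controls $v_k$ which index a class, with their groups and the groups of $X$, $Y$ and the main spins in $A$. Each element of $A$ accounts for at most one control and one group, so the lemma applies. It supplies a set of groups to reverse.

Whenever the group of $v_k$ is reversed, reverse also the variables of $\mathcal C_k$ and their boxes. By Lemma 3(b), this operation commutes with the second stage, restricted to the variables of the assigned clauses.

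The law of the box spins of $A$ in the third stage depends only on those variables and on the observed main spins. By Lemma 3(a), each exposed factor with two ends has both or neither reversed. Exposed factors with one end come from clauses containing constants, so their boxes are not reversed. As $\mu^-$ is the reversal of $\mu^+$, the operation commutes with the third stage too. Hence (S) follows from Lemma 2.

*The two models.* Let $P_\pm\propto Pe^{\pm\theta xy}$. Their couplings $J_{XY}$ are $2\theta$ and $0$, and (2) with $M=5/4$ gives (i).

A sign change from (S) exchanges the factors $e^{\theta xy}$ and $e^{-\theta xy}$. It therefore carries the law of $(X,Y,\sigma_A)$ under $P_-$ to within $O(e^{-cn})$ of its law under $P_+$. Since $n\le p\le n^{O(1)}$, this gives (ii). $\square$

## 5 APPLICATION TO FEATURE SELECTION

In an Ising model, $X$ belongs to the Markov blanket of $Y$ exactly when $J_{XY}\ne0$. Algorithms such as Grow and Shrink [14] decide membership by conditional independence tests. Consider Ising models of width at most $\lambda$ with $|h_i|\le1$. Say that a criterion *detects edges of strength $\varepsilon$* if its values on models with $|J_{XY}|\ge\varepsilon$ exceed its values on models with $J_{XY}=0$ by a margin independent of $p$.

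**Corollary 1.** *Fix $\lambda$ and let $\varepsilon\to0$.*

*(i) If $\lambda<1$, a criterion (1) of order $O(\log(1/\varepsilon))$ detects edges of strength $\varepsilon$.*

*(ii) If $\lambda>1$, the criterion $M_r$ does so at order $O(\varepsilon^{-2})$, and every criterion which does so has order $\Omega(\varepsilon^{-1/4})$.*

*Proof.* By (2), $|J_{XY}|\ge\varepsilon$ implies $I(X,Y|Z)\ge\frac12\varepsilon^2e^{-8(\lambda+1)}$. The upper bounds follow by making the errors in Theorems 2 and 3 smaller than a third of this quantity. If $2c_\lambda r^{-4}\ge\varepsilon$, the models of Theorem 4 rule out every criterion of order $r$. $\square$

Marginal tables of order $O(\log(1/\varepsilon))$ suffice for the same task at every fixed width [11]. The gap in (ii) is thus caused by reducing the tables to entropies. By Theorem 4(ii), it persists if entropy is replaced by any other Hölder continuous function of a table which ignores the labelling of the categories.

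## 6 CONCLUSIONS

For pairwise models of width below one, weighted extensions of CIFE approximate CMI with an error exponentially small in their order. Above width one, no extension of this form converges uniformly. Nonlinear criteria do converge there, but those with a polynomial Lipschitz constant can do so only at a polynomial rate.

These results concern population values, and the constants have not been optimized. In particular, the rate $\rho$ in Theorem 2 is very close to 1 unless $\lambda$ is small. We have not treated $\lambda=1$, and for $\lambda>1$ the exact rate between $r^{-8}$ and $r^{-1}$ remains open.
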